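# A Short Completeness Proof for the Diagram Axiomatization of Conditional Independence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Naumov and Nicholls proposed a recursively enumerable axiomatization of conditional independence between disjoint finite sets of secrets, also known as embedded multivalued dependency. This paper gives a short, self-contained proof of its completeness over arbitrary, possibly infinite, protocols. A single term model replaces the chains of diagrams, the quotients, and the product of protocols in the original proof. The original statement needs one correction: independence statements with an empty side are valid but not provable. We prove that the original system is complete for all formulas that do not contain such statements, and that it is complete for all formulas once they are added as axioms.

## 1. INTRODUCTION

Suppose that three secret integers are known to satisfy $a\le c\le b$. Secrets $a$ and $b$ are not independent, because the value $5$ of $a$ rules out the value $3$ of $b$. Once $c$ is fixed, however, each remaining value of $a$ can occur together with each remaining value of $b$. One says that $a$ and $b$ are *independent conditionally on* $c$ and writes $a\parallel_c b$. The same notion applies to any three disjoint sets of secrets. Database theory calls it *embedded multivalued dependency*.

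Unconditional independence has a finite axiomatization, found by Geiger, Paz, and Pearl [3] for random variables and by More and Naumov [9] for secrets. For the conditional relation, Parker and Parsaye-Ghomi [11] ruled out a finite system of inference rules, and Herrmann [5] proved undecidability. Naumov and Nicholls [10] proposed a recursively enumerable system whose main axiom is indexed by labeled graphs called *diagrams*. Hannula and Kontinen [4] used a similar graph construction to axiomatize the implication problem in a larger language with inclusion atoms. Their calculus is different, and the only proof of completeness of the diagram system known to us is the one in [10].

That proof builds, for each conditioning set, an infinite chain of diagrams that eventually meets every requirement. It shows that later diagrams create no new connections between earlier vertices, and it turns the chain into a protocol by passing to equivalence classes. It then derives an independence statement through a decomposition into ten sets. Finally, it combines the protocols by a product construction.

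The main contribution of this paper is a proof that needs none of these steps. It rests on two observations.

1. One protocol serves all conditioning sets at once. Its runs are named by finite terms, and its values are the same terms. Any term becomes a diagram when all but one of its leaves are merged (Lemma 4). This replaces the chains, the quotients, and the product.
2. The Diagram axiom can be applied with its two distinguished vertices equal (Proposition 2). This replaces the decomposition, and it also makes the other two axioms unnecessary.

The completeness theorem of [10], read literally, fails in a degenerate case: the valid formula $\varnothing\parallel_C B$ is not provable (Proposition 1). We prove the theorem as stated there for every formula in which no independence statement has an empty side. We prove it for all formulas after adding those statements as axioms, which is the smallest possible repair. Wilson [12] pointed out the same omission in Pearl's graphoid axioms.

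The model uses familiar ideas from database theory. Closing a set of runs under dependencies is the *chase* of Maier, Mendelzon, and Sagiv [6] and of Beeri and Vardi [1]. Naming new values by terms is its Skolem variant; see Marnette [8]. Starting from one base row and one further row for each agreement set is a standard way to build Armstrong relations; see Mannila and Räihä [7]. The product that we avoid goes back to Fagin [2]. No result of these papers is assumed. Sections 2–5 recall the definitions of [10], and Section 7 is a condensed version of the soundness proof given there. The new argument consists of Proposition 2 and Section 8.

## 2. SYNTAX AND SEMANTICS

Fix a countable alphabet of secret variables. All sets of variables in formulas and in labels are finite. A comma between sets denotes their union.

**DEFINITION 1.** *An* atom *is an expression $A\parallel_C B$, where $A$, $B$, and $C$ are pairwise disjoint sets of variables. It is* trivial *if $A$ or $B$ is empty. The set $\Phi$ of formulas is generated from the atoms and $\bot$ by the connective $\to$.*

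The other Boolean connectives are abbreviations.

**DEFINITION 2.** *A* protocol *$\mathcal P=\langle V,R\rangle$ consists of a set of values $V(a)$ for each variable $a$ and a set $R$ of* runs. *A run is a function $r$ that assigns to each variable $a$ a value $r(a)\in V(a)$.*

The notation $r_1\equiv_A r_2$ means that the two runs agree on every variable in $A$.

**DEFINITION 3.** *$\mathcal P\vDash A\parallel_C B$ if for all runs $r_1\equiv_C r_2$ there is a run $r$ with $r_1\equiv_{A,C}r\equiv_{B,C}r_2$. The constant $\bot$ and the connective $\to$ are interpreted classically. A formula is* valid *if every protocol satisfies it.*

## 3. GRAPH NOTATIONS

The edges of our graphs are labeled with sets of variables. The edge directions used in [10] do not affect paths, so we omit them.

For vertices $x$ and $y$, write $x\sim_a y$ if they are joined by a path, possibly of length zero, on which every label contains $a$. Write $x\sim_A y$ if $x\sim_a y$ for each $a\in A$. These are equivalence relations, and related vertices stay related when the graph grows.

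## 4. DIAGRAMS

**DEFINITION 4.** *The diagrams $\Delta\in Diag(Q)$ and their sets of atoms $[\Delta]$ are generated as follows.*

1. *The* basic *diagram has two vertices, $v^+$ and $v^-$, joined by an edge labeled $Q$. Its set of atoms is empty.*
2. *If $A\parallel_C B$ is an atom and $u\sim_C v$ in $\Delta$, then $\Delta$ can be* extended *by a new vertex, joined to $u$ by an edge labeled $A\cup C$ and to $v$ by an edge labeled $B\cup C$. The set of atoms of the extension is $[\Delta]\cup\{A\parallel_C B\}$.*

**DEFINITION 5.** *A diagram $\Delta\in Diag(C_1\cup C_2\cup C_3)$* renders *a tuple*
$$(A_1,A_2,A_3;\,B_1,B_2,B_3;\,C_1,C_2,C_3;\,D)$$
*of pairwise disjoint sets if it has vertices $w_1$ and $w_2$ such that $w_1\sim_D w_2$ and, for $i=1,2$,*
$$v^+\sim_{A_i,A_3,C_i,C_3}w_i\sim_{B_i,B_3,C_i,C_3}v^-.$$

As in [10], neither $u,v$ nor $w_1,w_2$ are required to be distinct.

## 5. AXIOMS

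The system of Naumov and Nicholls has the following axioms.

1. *Symmetry:* $A\parallel_C B\to B\parallel_C A$.
2. *Monotonicity:* $A\parallel_C B,D\to A\parallel_C B$.
3. *Diagram:* whenever $\Delta$ renders the tuple of Definition 5,
$$\wedge[\Delta]\to\big(A_1,B_1,C_1\parallel_{A_3,B_3,C_3,D}A_2,B_2,C_2\;\to\;A_1,A_2,A_3\parallel_{C_1,C_2,C_3}B_1,B_2,B_3\big).$$

Here $\wedge[\Delta]$ is the conjunction of the atoms in $[\Delta]$. The notation $X\vdash\varphi$ means that $\varphi$ follows by Modus Ponens from these three axioms, propositional tautologies, and the formulas in $X$. We omit $X$ when it is empty.

**PROPOSITION 1.** *Every trivial atom is valid, but no atom is provable.*

PROOF. In Definition 3, take $r=r_2$ if $A$ is empty and $r=r_1$ if $B$ is empty. For the second claim, assign the truth value "false" to every atom. All three axioms become true, and therefore so does every provable formula. □

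This case is missed in the proof of Lemma 7 of [10]. The witnessing vertex there is assumed to come from an extension, but it may be $v^+$ or $v^-$. By Proposition 1, a system that is complete for all of $\Phi$ must also prove the following.

4. *Empty Set:* $A\parallel_C B$, where $A$ or $B$ is empty.

The symbol $\vdash$ will always refer to axioms 1–3 only.

**THEOREM 1.** *The set of axioms, with or without the Empty Set axiom, is recursively enumerable.*

PROOF. Whether a diagram can be extended in a given way, and whether it renders a given tuple, are decided by finitely many connectivity tests in a finite graph. Hence the instances of the Diagram axiom can be listed. The other axioms are recognized by their form. □

## 6. EXAMPLES

The next derivation is the only use of the axioms in the completeness proof.

**PROPOSITION 2.** *Let $A\parallel_C B$ and $P\parallel_Q S$ be atoms such that $P\cup Q\cup S\subseteq A\cup B\cup C$. If a diagram $\Delta\in Diag(Q)$ has a vertex $x$ with $v^+\sim_{P,Q}x\sim_{S,Q}v^-$, then*
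$$\vdash\wedge[\Delta]\to(A\parallel_C B\to P\parallel_Q S).$$

PROOF. The basic diagram in $Diag(A\cup B\cup C)$ renders $(\varnothing,\varnothing,\varnothing;\varnothing,\varnothing,\varnothing;A,B,C;\varnothing)$ with $w_1=v^+$ and $w_2=v^-$. By the Diagram axiom,
$$\vdash A\parallel_C B\to\varnothing\parallel_{A,B,C}\varnothing.$$
Let $D=(A\cup B\cup C)\setminus(P\cup Q\cup S)$. Diagram $\Delta$ renders $(\varnothing,\varnothing,P;\varnothing,\varnothing,S;\varnothing,\varnothing,Q;D)$ with $w_1=w_2=x$. Since $P\cup S\cup Q\cup D=A\cup B\cup C$, the Diagram axiom gives
$$\vdash\wedge[\Delta]\to(\varnothing\parallel_{A,B,C}\varnothing\to P\parallel_Q S).$$
The claim follows from the two displayed formulas. □

For instance, extend the basic diagram in $Diag(C)$ once and let $x$ be the new vertex. With the atom $A\parallel_C B$ and $(u,v)=(v^-,v^+)$, Proposition 2 yields Symmetry. With the atom $A\parallel_C B,D$ and $(u,v)=(v^+,v^-)$, it yields Monotonicity. Thus these two axioms are redundant.

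## 7. SOUNDNESS

**LEMMA 1.** *The Symmetry, Monotonicity, and Empty Set axioms are valid.*

PROOF. For Symmetry, exchange $r_1$ and $r_2$ in Definition 3. For Monotonicity, keep the same run $r$. The Empty Set axiom is covered by Proposition 1. □

**LEMMA 2.** *The Diagram axiom is valid.*

PROOF. Let $\Delta$ render the tuple of Definition 5 by means of $w_1$ and $w_2$. Suppose that a protocol satisfies the atoms in $[\Delta]$ and the atom
$$A_1,B_1,C_1\parallel_{A_3,B_3,C_3,D}A_2,B_2,C_2.\tag{1}$$
Consider any runs $r^+\equiv_{C_1,C_2,C_3}r^-$.

Following the construction of $\Delta$, we attach a run $\rho(x)$ to each vertex $x$ so that the runs at the two ends of any edge agree on its label. This property ensures that $x\sim_L y$ implies $\rho(x)\equiv_L\rho(y)$. Start with $\rho(v^+)=r^+$ and $\rho(v^-)=r^-$. When a vertex is added by an atom $A\parallel_C B$ at vertices $u\sim_C v$, we already have $\rho(u)\equiv_C\rho(v)$, so that atom supplies a run for the new vertex.

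By Definition 5, $w_1\sim_{A_3,B_3,C_3,D}w_2$. Hence (1) gives a run $r$ that agrees with $\rho(w_i)$ on $A_i,B_i,C_i,A_3,B_3,C_3$ for $i=1,2$. In turn, $\rho(w_i)$ agrees with $r^+$ on $A_i,A_3,C_i,C_3$ and with $r^-$ on $B_i,B_3,C_i,C_3$. Therefore
$$r^+\equiv_{A_1,A_2,A_3,C_1,C_2,C_3}r\equiv_{B_1,B_2,B_3,C_1,C_2,C_3}r^-.\qquad\square$$

## 8. COMPLETENESS

Let $E_\varphi$ be the set of trivial atoms that occur in a formula $\varphi$.

**THEOREM 2 (COMPLETENESS).** *For any $\varphi\in\Phi$, if $E_\varphi\nvdash\varphi$, then some protocol does not satisfy $\varphi$.*

Assume that $E_\varphi\nvdash\varphi$, and extend $E_\varphi\cup\{\neg\varphi\}$ to a maximal consistent set $X\subseteq\Phi$.

### 8.1 Term Protocol

**DEFINITION 6.** *Terms $t$ and functions $r_t$ from variables to terms are defined simultaneously.*

1. *The* seeds *are a symbol $o$ and a symbol $s_Q$ for each finite set of variables $Q$. Every seed is a term, and*
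$$r_o(a)=o,\qquad r_{s_Q}(a)=\begin{cases}o&\text{if }a\in Q,\\ s_Q&\text{otherwise.}\end{cases}$$
2. *If $u$ and $v$ are terms, $A\parallel_C B\in X$, and $r_u\equiv_C r_v$, then the expression $t=\langle u,\,A\parallel_C B,\,v\rangle$ is a* compound *term, and*
$$r_t(a)=\begin{cases}r_u(a)&\text{if }a\in A\cup C,\\ r_v(a)&\text{if }a\in B,\\ t&\text{otherwise.}\end{cases}$$

*Protocol $\mathcal P$ has all terms as the values of each variable, and the functions $r_t$ as its runs.*

Terms are finite formal expressions, and each term counts as one of its own subterms. By construction, $r_t(a)$ is always $o$ or a subterm of $t$.

**LEMMA 3.** *If $A\parallel_C B\in X$, then $\mathcal P\vDash A\parallel_C B$.*

PROOF. If $r_u\equiv_C r_v$, then the term $t=\langle u,A\parallel_C B,v\rangle$ satisfies $r_u\equiv_{A,C}r_t\equiv_{B,C}r_v$. □

### 8.2 From Terms to Diagrams

**LEMMA 4.** *For any finite set of variables $Q$ and any term $w$, there are a diagram $\Delta\in Diag(Q)$ with $[\Delta]\subseteq X$ and a map $f$ from the seeds and the subterms of $w$ to the vertices of $\Delta$ such that $f(o)=v^+$, $f(s_Q)=v^-$, and*
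$$f(t)\sim_a f(r_t(a))\tag{2}$$
*for every term $t$ in the domain of $f$ and every variable $a$.*

PROOF. Begin with the basic diagram. Send $s_Q$ to $v^-$ and all other seeds to $v^+$. For a seed $t$, the two sides of (2) are the same vertex unless $t=s_Q$ and $a\in Q$. In that case (2) reads $v^-\sim_a v^+$, which is true.

Now treat the compound subterms $t=\langle u,A\parallel_C B,v\rangle$ of $w$ one at a time, smaller ones first. For each $c\in C$, property (2) of $u$ and $v$ gives
$$f(u)\sim_c f(r_u(c))=f(r_v(c))\sim_c f(v).$$
So the diagram can be extended at $f(u)$ and $f(v)$ by the atom $A\parallel_C B$, which belongs to $X$. Let $f(t)$ be the new vertex. If $a\in A\cup C$, then
$$f(t)\sim_a f(u)\sim_a f(r_u(a))=f(r_t(a)).$$
If $a\in B$, the same holds with $v$ in place of $u$. For any other $a$ we have $r_t(a)=t$. Thus (2) holds for $t$. □

**LEMMA 5.** *If an atom $P\parallel_Q S$ is not trivial and $\mathcal P\vDash P\parallel_Q S$, then $P\parallel_Q S\in X$.*

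PROOF. Since $r_o\equiv_Q r_{s_Q}$, Definition 3 gives a term $w$ such that
$$r_w(a)=o\ \text{ for }a\in P\cup Q,\qquad r_w(a)=s_Q\ \text{ for }a\in S.\tag{3}$$
The only seed whose run takes the value $s_Q$ is $s_Q$ itself, and that run does not take the value $o$ on $P$. As $P$ and $S$ are nonempty, $w$ is not a seed. So $w=\langle u,A\parallel_C B,v\rangle$ for some atom $A\parallel_C B\in X$. Outside $A\cup B\cup C$ the run $r_w$ takes the value $w$, which is not a seed. Hence, by (3),
$$P\cup Q\cup S\subseteq A\cup B\cup C.$$

Take $\Delta$ and $f$ from Lemma 4. By (2) and (3), $v^+\sim_{P,Q}f(w)\sim_S v^-$. Because $v^+\sim_Q v^-$, also $f(w)\sim_Q v^-$. Since $X$ contains $[\Delta]$ and $A\parallel_C B$, Proposition 2 with $x=f(w)$ gives $X\vdash P\parallel_Q S$. By maximality, $P\parallel_Q S\in X$. □

### 8.3 Completeness: final steps

Consider an atom that occurs in $\varphi$. If it belongs to $X$, then $\mathcal P$ satisfies it by Lemma 3. Conversely, if $\mathcal P$ satisfies it, then it belongs to $X$: by Lemma 5 if it is not trivial, and because $E_\varphi\subseteq X$ otherwise.

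Both satisfaction in $\mathcal P$ and membership in the maximal consistent set $X$ obey the truth tables of $\bot$ and $\to$. They therefore agree on $\varphi$ as well. Since $\varphi\notin X$, we have $\mathcal P\nvDash\varphi$. Theorem 2 is proved. □

Together with Lemmas 1 and 2, this gives the two results announced in the introduction.

**COROLLARY 1.** *A formula without trivial atoms is valid if and only if it is provable from axioms 1–3. An arbitrary formula is valid if and only if it is provable from axioms 1–4.*

**REMARK.** Another way to repair the statement in [10] is to ban trivial atoms from the language, and hence from derivations. Axioms 1–3 are complete for that language too. Only the appeal to Proposition 2 in Lemma 5 has to change.

Choose a smallest term $w$ satisfying (3), and let $T=P\cup Q\cup S$. Both $A\cap T$ and $B\cap T$ are nonempty, for otherwise $v$ or $u$ would satisfy (3). Monotonicity and Symmetry then give $(A\cap T)\parallel_C(B\cap T)\in X$ through nontrivial atoms only. By the construction in Lemma 4, $f(u)\sim_{A,C}f(w)\sim_{B,C}f(v)$. Hence $\Delta$ renders
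$$(P\cap A,\,P\cap B,\,P\cap C;\ S\cap A,\,S\cap B,\,S\cap C;\ Q\cap A,\,Q\cap B,\,Q\cap C;\ C\setminus T)$$
with $w_1=f(u)$ and $w_2=f(v)$. The Diagram axiom gives $P\parallel_Q S\in X$. This is the instance of the axiom used in [10].

## 9. CONCLUSION

Completeness of the diagram system, with the necessary provision for trivial atoms, follows from one term model and two instances of the Diagram axiom. The model depends only on the set $X$, so the same proof shows that every set of formulas consistent with axioms 1–4 is satisfied by a single protocol.

As in [10], the protocols may be infinite and the three sets in an atom must be disjoint. Disjointness is what makes Lemma 3 work: if $A$ and $B$ shared a variable outside $C$, a new run might have to inherit two different values of it. We make no claim about overlapping sets or about validity over finite protocols.
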